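# Exact Convergence Rates for Monotone B-Spline Metamodels

Claude

*Autonomous unpublished manuscript*

A monotonic metamodel can be built by projecting the sample paths of a Gaussian process (GP) onto a cone of monotone tensor product splines. Tan (2017) showed that this projection converges in mean square to the projection onto all monotone functions as the knot spacing $h$ tends to zero, but gave no rate. This article determines the rate. For every continuous GP, every continuous positive weight, and arbitrary knots, the mean squared discrepancy is $o(h)$, and no better bound holds in that generality. For the Matérn posterior used by Tan and knots of comparable spacing, it has exact order $h^3$ with one input and exact order $h^2$ with two or more inputs, for every spline degree $K\ge1$. With such knots and two or more inputs, the order is $h^2$ for every stationary prior that has continuously differentiable paths and a continuous positive spectral density, however smooth the prior is. In that setting, the expected maximum discrepancy is $h^{1-o(1)}$.

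KEY WORDS: Computer experiments; Discretization error; Gaussian process projections; Isotonic regression; Saturation.

## 1. INTRODUCTION

The output of a computer model is often known to increase with its inputs. A GP metamodel can be made to respect this knowledge by replacing each posterior sample path $Y$ with its projection $P_{\mathcal M}Y$ onto the cone $\mathcal M$ of increasing functions (Lin and Dunson 2014). This projection must be discretized before it can be computed. Tan (2017) introduced a weighted norm and approximated $P_{\mathcal M}Y$ by the projection $P_{\mathcal R}Y$ onto a cone $\mathcal R$ of splines with increasing coefficients. Theorem 3 of that article states that, for a continuous GP with continuous covariance function,

$$\mathcal E=E\|P_{\mathcal M}Y-P_{\mathcal R}Y\|_w^2\to0\quad\text{as }h\to0. \tag{1}$$

It does not say how many knots are needed, whether a higher degree helps, or whether the approximation is accurate at every input value.

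Three lines of work bear on these questions. The closest is that of Schmid (2020), who proved that the multivariate monotone projection of a continuous function is continuous when the weight is continuous. Schmid also bounded the error of piecewise constant approximations. Those bounds rest on the fact that $P_{\mathcal M}$ preserves piecewise constant functions when the weight is piecewise constant on the same grid. The corresponding statement for splines of positive degree is false. The second line concerns monotone splines in one variable. Lebair and Shen (2015) established maximum norm stability of constrained B-spline fits, and Bongiorno and Coroianu (2021) studied uniform convergence when the target is already monotone. The third line conditions a spline GP on the constraints (Maatouk and Bay 2017). Grammont, Bachoc, and López-Lopera (2024) bounded the discretization error of the resulting posterior mode, which is a different object from a projected sample path. We know of no earlier rate for (1) with several inputs.

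This article gives upper and lower bounds for $\mathcal E$. Under the assumptions of (1), we prove that $\mathcal E=o(h)$. For the Matérn posterior with smoothness $3/2$, knots of comparable spacing, and any degree $K\ge 1$, we prove that

$$\mathcal E\asymp h^3\ \text{ for one input},\qquad \mathcal E\asymp h^2\ \text{ for two or more inputs}.$$

The second order does not improve even for the Gaussian correlation function, whose sample paths are infinitely differentiable. We also bound the error in $L_p$ and in the maximum norm.

Section 2 describes the GP model, and Section 3 gives properties of the weighted projection. Section 4 states the convergence theorems. Examples and conclusions follow in Sections 5 and 6. Proofs are in the appendices.

## 2. GAUSSIAN PROCESS MODELS

The prior for the output on $[0,1]^d$ is $\lambda+G$, where $\lambda$ is a constant and $G$ is a centered stationary GP with correlation function $R$. All parameters are held fixed. The values $\mathbf y=(y^1,\dots,y^n)^T$ are observed without error at distinct design points $x^1,\dots,x^n$. The posterior process $Y$ has the law of $T(\lambda+G)$, where

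$$Tg(x)=g(x)+\mathbf r(x)^T\mathbf R^{-1}\{\mathbf y-(g(x^1),\dots,g(x^n))^T\}, \tag{2}$$

$\mathbf r(x)=(R(x,x^l))_l$, and $\mathbf R=(R(x^k,x^l))_{k,l}$. Tan (2017) used the weight

$$w(x)=1/\max\{\operatorname{var}Y(x),B\},\qquad B>0, \tag{3}$$

and the product Matérn correlation function with smoothness $3/2$,

$$R(x,x')=\prod_{i=1}^d(1+z_i)e^{-z_i},\qquad z_i=\sqrt6\,|x_i-x_i'|/\theta_i. \tag{4}$$

Several of our results hold under a weaker assumption.

**Condition G.** The process $G$ has continuously differentiable paths and a continuous, everywhere positive spectral density. The process $Y$ is the posterior, and $w$ is given by (3).

Condition G covers (4), because the mean square partial derivatives of $G$ then have Lipschitz covariances and hence continuous versions. It also covers the Gaussian correlation function. Let $\mathcal I$ be the set of functions in $C^1([0,1]^d)$ that interpolate the data, with the $C^1$ topology.

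**Lemma 1.** Under Condition G, $\|Y\|_{C^1}$ has finite moments of all orders, $w$ is Lipschitz, and each $\operatorname{var}\partial_iY(x)$ is continuous and positive. Moreover, $P(Y\in\mathcal O)>0$ for every nonempty open subset $\mathcal O$ of $\mathcal I$.

## 3. THE WEIGHTED PROJECTION

Let $w$ be any continuous weight with $0<w_0\le w\le w_1$. Write $\|g\|_w^2=\int g^2w$, and let $\|\cdot\|_p$ be the unweighted $L_p$ norm. Throughout, *increasing* means nondecreasing in each coordinate, and an *upper set* is a set with an increasing indicator function. Let $P_{\mathcal M}$ be the projection, in $\|\cdot\|_w$, onto the cone $\mathcal M$ of square integrable increasing functions.

We call bounded functions $(v,\rho)$ a *complementary pair* if

$$v\in\mathcal M,\qquad \int\rho v=0,\qquad \int\rho g\le0\ \text{ for all }g\in\mathcal M.$$

The following facts about bounded functions are standard (Schmid 2020, Propositions 2.4–2.6). We have $u=P_{\mathcal M}F$ if and only if $(u,(F-u)w)$ is a complementary pair. In addition,

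$$\inf F\le P_{\mathcal M}F\le\sup F,\qquad \|P_{\mathcal M}F-P_{\mathcal M}F_0\|_\infty\le\|F-F_0\|_\infty. \tag{5}$$

For continuous $F$, let $\omega_F$ be its modulus of continuity for the $\ell_1$ distance, and set

$$V=\max F-\min F,\qquad \Omega(\delta)=\omega_F(\delta)+V\omega_w(\delta)/w_0.$$

Note that $\Omega(a\delta)\le(a+1)\Omega(\delta)$. The next lemma is a quantitative form of Schmid's continuity theorem. Its proof compares two level sets, as is done for total variation denoising by Caselles, Chambolle, and Novaga (2011).

**Lemma 2.** If $F$ is continuous, then $u=P_{\mathcal M}F$ has a continuous version, and $|u(x)-u(x')|\le\Omega(\|x-x'\|_1)$ whenever $x$ and $x'$ differ in one coordinate.

## 4. CONVERGENCE OF MONOTONE B-SPLINE METAMODELS

This section gives two upper bounds and one lower bound for a fixed function. It then applies them to GPs.

### 4.1 Spline Model and Upper Bounds

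Fix a degree $K\ge1$. For input $i$, let $N^i_0,\dots,N^i_{n_i}$ be the B-splines, normalized to sum to one, with knots

$$t^i_0=\dots=t^i_K=0<t^i_{K+1}<\dots<t^i_{n_i}<1=t^i_{n_i+1}=\dots=t^i_{n_i+K+1}.$$

For $j=(j_1,\dots,j_d)$, put $N_j(x)=\prod_iN^i_{j_i}(x_i)$. The cone $\mathcal R\subset\mathcal M$ consists of the splines $\sum_jc_jN_j$ for which $c_j$ is increasing in $j$. The projection onto it in $\|\cdot\|_w$ is $P_{\mathcal R}$.

Let $h_i$ be the largest gap between consecutive knots for input $i$, and let $h=\sum_ih_i$. For $q\ge d$, the knots are *$q$-regular* if every nonzero gap, for every input, is at least $h/q$. Equally spaced knots with $m$ intervals for each input are $d$-regular, with $h=d/m$.

**Theorem 1.** Let $F$ be continuous. For arbitrary knots and $\delta=(K+1)h$,

$$\|P_{\mathcal M}F-P_{\mathcal R}F\|_w^2\le\tfrac12\,w_1V\,\delta\,\Omega(\delta).$$

The proof compares $P_{\mathcal R}F$ with a shape preserving approximation of $P_{\mathcal M}F$. This strategy is classical for variational inequalities (Falk 1974) and has been used for total variation minimization (Wang and Lucier 2011; Nochetto and Salgado 2012). We use a positive spline operator of the type studied by Sablonnière (1988). Its symmetry produces the product of the two small factors $\delta$ and $\Omega(\delta)$.

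**Theorem 2.** There is a constant $A>1$, depending only on $d$, $K$, and $w_1/w_0$, such that

$$\|P_{\mathcal M}F-P_{\mathcal R}F\|_p\le A^p\,\Omega(h)$$

for all continuous $F$, all $2\le p<\infty$, and arbitrary knots with $h\le A^{-p}$. For $q$-regular knots with $h\le h_0$,

$$\|P_{\mathcal M}F-P_{\mathcal R}F\|_\infty\le\exp\{C\sqrt{\log(1/h)}\}\,\Omega(h), \tag{6}$$

where $C$ and $h_0>0$ depend only on $d$, $K$, $q$, and $w_1/w_0$.

In particular, $P_{\mathcal R}F\to P_{\mathcal M}F$ uniformly on the closed cube along $q$-regular knots whenever $F$ and $w$ are Hölder continuous.

### 4.2 Lower Bound

For Lipschitz $F$ and $w$, Theorem 1 gives an error of at most order $h$ in $\|\cdot\|_w$. With several inputs, this order is attained on an open set of differentiable functions.

**Theorem 3.** Let $d\ge2$, $K\ge1$, and $q\ge d$, and let $w$ be Lipschitz. For any design and data, there are a nonempty open set $\mathcal O\subset\mathcal I$ and constants $c,h_0>0$ such that

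$$\|P_{\mathcal M}F-P_{\mathcal R}F\|_1\ge ch$$

for all $F\in\mathcal O$ and all $q$-regular knots with $h\le h_0$.

The idea of the proof is as follows. A contour of $P_{\mathcal M}F$ can consist of two straight arms that meet at a right angle. The level of the contour is then the weighted average of $F$ along either arm. In the spline problem, the end of an arm is effectively rounded to a grid. Since $F\ne P_{\mathcal M}F$ at the corner, rounding changes the average by an amount of order $h$, and this error affects the whole arm.

### 4.3 Rates for Gaussian Processes

We now state the main result. All statements are for $h\to0$. We write $a\asymp b$ if $a/b$ stays between two positive constants. Constants may depend on the process, $w$, $d$, $K$, $q$, and $p$, but not otherwise on the knots.

**Theorem 4.** Let $K\ge1$ and $\mathcal E=E\|P_{\mathcal M}Y-P_{\mathcal R}Y\|_w^2$.

(a) Let $Y$ be any GP with continuous paths, and let $w$ be continuous and positive. For arbitrary knots, $\mathcal E=o(h)$. If the paths and $w$ are Hölder continuous with exponent $\alpha\in(0,1]$, then $\mathcal E=O(h^{1+\alpha})$.

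(b) Let $d\ge2$, and assume Condition G. For $q$-regular knots,

$$\mathcal E\asymp h^2.$$

Moreover, $E\|P_{\mathcal M}Y-P_{\mathcal R}Y\|_p\asymp h$ for each $1\le p<\infty$, and

$$ch\le E\|P_{\mathcal M}Y-P_{\mathcal R}Y\|_\infty\le h\exp\{C\sqrt{\log(1/h)}\}.$$

(c) Let $d=1$, and let $Y$ be the posterior for the correlation function (4), with weight (3). Then $\mathcal E=O(h^3)$ for arbitrary knots, and $\mathcal E\asymp h^3$ for $q$-regular knots.

**Remark 1.** For $K=1$, the cone $\mathcal R$ contains every increasing spline on the given knots. Thus, the order $h^2$ in (b) arises even when the coefficient constraints are necessary as well as sufficient for monotonicity.

## 5. EXAMPLES

### 5.1 Example 1: The Order $o(h)$ Is Best Possible

Let $\varepsilon_m\le1$ decrease to zero arbitrarily slowly, and put $\theta_m=\varepsilon_m^{1/2}$. Choose a continuous increasing function $g\le1$ with $g(0)=0$ and $g(\theta_m/m)=\theta_m^{1/2}$. Set

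$$F(x)=\operatorname{sgn}(x_1-\tfrac12)\,g(|x_1-\tfrac12|),\qquad Y=ZF,$$

where $Z$ is standard normal. The weight (3) with $B=1$ is identically one. When $Z>0$, we have $P_{\mathcal M}Y=Y$.

Use $m$ equal intervals for each input, with $m$ odd. On the central interval for $x_1$, the least squares polynomial approximation of degree $K$ to $F$ is odd about $1/2$, and its root mean square is at most one. It is therefore bounded by $C_Km|x_1-1/2|$. For large $m$, it differs from $F$ by at least $\theta_m^{1/2}/2$ when $\theta_m/m\le x_1-1/2\le2\theta_m/m$. Applying this on each line parallel to the first axis gives $\|F-f\|_2^2\ge\varepsilon_m/(4m)$ for every $f\in\mathcal R$. Hence $\mathcal E\ge\varepsilon_m/(8m)$ for all large odd $m$.

### 5.2 Example 2: Model Size

Consider the model (2)–(4) with $m$ equal intervals for each input. The spline has $M=(m+K)^d$ coefficients. Theorem 4 gives $\mathcal E\asymp M^{-3}$ for $d=1$ and $\mathcal E\asymp M^{-2/d}$ for $d\ge2$. Replacing linear splines with quadratic splines can change the constants, but it cannot change these exponents.

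## 6. CONCLUSIONS

This article determines the order of the mean squared discretization error of the monotone B-spline metamodel for the Matérn model (4) and regular knots. With two or more inputs, the same order holds for all models satisfying Condition G and for all spline degrees.

The results concern exact projections onto the full tensor product cone. They do not include the additional errors from dropping interaction terms or fitting on finitely many training points. We have not determined whether the subpolynomial factor in (6) is necessary, or whether the regularity assumption on the knots can be removed from Theorem 3.

## APPENDIX A: PROOFS OF THE LEMMAS

We first record two standard properties of complementary pairs. Let $(v,\rho)$ be such a pair. Then

$$\int_U\rho\le0\ \text{ for every upper set }U,\ \text{ with equality for }U=\{v>t\}\text{ and }U=\{v\ge t\}. \tag{A.1}$$

The inequality holds by definition. For Lipschitz $\varphi$ and small $s>0$, both functions $v\pm s\varphi(v)$ are increasing, so $\int\rho\varphi(v)=0$. Bounded convergence gives the equalities.

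If $(v',\rho')$ is another complementary pair and $\varphi$ is increasing and locally Lipschitz, then

$$\int(\rho'-\rho)\,\varphi(v'-v)\ge0. \tag{A.2}$$

Indeed, $v'-s\varphi(v'-v)$ and $v+s\varphi(v'-v)$ are increasing functions of $(v,v')$ for small $s>0$. Hence $\int\rho'\varphi(v'-v)\ge0\ge\int\rho\varphi(v'-v)$. This is complete accretivity in the sense of Bénilan and Crandall (1991).

### A.1 Proof of Lemma 1

The process $G$ is a Gaussian element of the separable Banach space $C^1([0,1]^d)$, so its norm has all moments by Fernique's theorem. Consequently, $\mathbf r$ and $\operatorname{var}Y$ are continuously differentiable, $w$ is Lipschitz, and $\|Y\|_{C^1}$ has all moments.

Let $s$ be the spectral density. The continuous function $\operatorname{var}\partial_kY(x)$ is the squared distance in $L_2(s\,d\xi)$ from $\mathrm i\xi_ke^{\mathrm i\xi\cdot x}$ to the span of the functions $e^{\mathrm i\xi\cdot x^l}$. It is positive, because $s>0$, the first function is unbounded, and the others are bounded.

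The support of a centered Gaussian element of a separable Banach space is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten 2008, Lemma 5.1). Here that space contains $x\mapsto\int_{\mathcal B}\cos(\xi\cdot x+\phi)s(\xi)\,d\xi$ for every ball $\mathcal B$ and phase $\phi$. Normalizing and shrinking the balls shows that its closure contains every function $\cos(\xi\cdot x+\phi)$. These span a dense subspace of $C^1([0,1]^d)$, so $G$ has full support. Finally, $T$ maps $C^1$ continuously into $\mathcal I$ and fixes each element of $\mathcal I$. Thus, $T^{-1}(\mathcal O)$ is open and nonempty, and $P(Y\in\mathcal O)>0$. ∎

### A.2 Proof of Lemma 2

Take an increasing version of $u$ with values in $[\min F,\max F]$, and write $x=(x_1,y)$. Fix $t$ in this range, $z>0$, and $\varepsilon>\Omega(z)$. Let $a(y)$ and $b(y)$ be the lengths of $\{x_1:u(x_1,y)\le t\}$ and $\{x_1:u(x_1,y)\le t+\varepsilon\}$. Both are decreasing in $y$, and $a\le b$. Put

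$$\theta=(\min\{a,\ 1-b,\ z-b+a\})_+.$$

Both $a-\theta$ and $b+\theta$ are increasing functions of $(a,b)$. Hence $\{x_1>a-\theta\}$ and $\{x_1>b+\theta\}$ are upper sets. Compare them with $\{u>t\}$ and $\{u>t+\varepsilon\}$ in (A.1). Since $u\le t$ for $x_1<a$ and $u>t+\varepsilon$ for $x_1>b$, we obtain

$$\int_{a-\theta<x_1<a}(F-t)w\ \le\ 0\ \le\ \int_{b<x_1<b+\theta}(F-t-\varepsilon)w.$$

Where $\theta>0$, shifting $x_1$ by $b-a+\theta\le z$ maps the first region onto the second and preserves volume. If $x'$ is the image of $x$, then

$$\{F(x')-t-\varepsilon\}w(x')-\{F(x)-t\}w(x)\le w(x')\{\omega_F(z)-\varepsilon\}+V\omega_w(z)<0.$$

Therefore, for almost every $y$, we have $\theta(y)=0$ for all admissible rational $(t,z,\varepsilon)$.

Fix such a $y$, and suppose that $u(x_1',y)-u(x_1,y)>\Omega(x_1'-x_1)$ for some $0<x_1<x_1'<1$. We can choose admissible rationals with $z>x_1'-x_1$ and $u(x_1,y)<t<t+\varepsilon<u(x_1',y)$. These give $\theta(y)>0$, a contradiction.

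The claimed bound thus holds in the interior of almost every line parallel to the first axis, and likewise for the other axes. Local averages of $u$ satisfy the same bound and are equicontinuous. Their limit extends to the required version on the closed cube. ∎

## APPENDIX B: PROOFS OF THE THEOREMS

Write

$$u=P_{\mathcal M}F,\qquad f=P_{\mathcal R}F=\sum_jc_jN_j,\qquad \rho=(F-u)w,\qquad D_j=\int N_j.$$

Since $f\in\mathcal M$, every $g\in\mathcal R$ satisfies

$$\|f-u\|_w^2\le\|F-f\|_w^2-\|F-u\|_w^2\le\|F-g\|_w^2-\|F-u\|_w^2. \tag{B.1}$$

We use three classical facts about univariate B-splines (Curry and Schoenberg 1966; Schumaker 2007, chap. 4).

* (S1) We have $\int N_k=(t_{k+K+1}-t_k)/(K+1)$. The function $N_k/\int N_k$ is the density of $\sum_{l=0}^{K+1}U_lt_{k+l}$, where $(U_l)$ is uniform on the probability simplex.
* (S2) We have $\sum_kt_k^*N_k(x)=x$, where $t_k^*=(t_{k+1}+\dots+t_{k+K})/K$.
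* (S3) If $g=\sum_ka_kN_k$, then $|a_k|$ is at most $C_K$ times the average of $|g|$ over the support of $N_k$.

### B.1 Proof of Theorem 1

Draw an index $J$ with $P(J=j)=D_j$. Given $J$, draw $X$ and $X'$ independently with density $N_J/D_J$. The pair $(X,X')$ is exchangeable, with uniform marginals and $\|X-X'\|_1\le\delta$. The $d$ coordinate pairs $(X_i,X_i')$ are independent. By (S1), the spline

$$g(x)=E\{u(X')\mid X=x\}=\sum_jN_j(x)D_j^{-1}\int N_ju$$

belongs to $\mathcal R$. Put $\bar u=\{u(X)+u(X')\}/2$. By (B.1), Jensen's inequality, and exchangeability,

$$\begin{aligned}
\|f-u\|_w^2&\le E\big[w(X)\{(F(X)-u(X'))^2-(F(X)-u(X))^2\}\big]\\
&=2E\big[\{u(X)-u(X')\}\,w(X)\{F(X)-\bar u\}\big]\\
&=E\big[\{u(X)-u(X')\}\{w(X)(F(X)-\bar u)-w(X')(F(X')-\bar u)\}\big]\\
&\le w_1\Omega(\delta)\,E|u(X)-u(X')|.
\end{aligned}$$

The last step uses $|F-\bar u|\le V$.

A point $t\in[0,1]$ is interior to at most $K+1$ supports for input $i$. Each corresponding value of $J_i$ has probability at most $h_i$. Given $J_i$, the probability that $t$ separates $X_i$ from $X_i'$ is at most $1/2$. The unconditional probability is therefore at most $(K+1)h_i/2$.

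Now change $X$ into $X'$ one coordinate at a time. At step $i$, condition on the other coordinates. The resulting section of $u$ is increasing, with total variation at most $V$. Integrating the separation probability against its Stieltjes measure bounds the expected absolute change by $V(K+1)h_i/2$. Thus, $E|u(X)-u(X')|\le V\delta/2$. ∎

### B.2 Proof of Theorem 2

Here $\Omega=\Omega(h)$, and constants depend only on $d$, $K$, and $w_1/w_0$ until $q$ is introduced. We may assume that $F$ is not constant.

*Step 1: A complementary pair for the spline problem.* Put

$$s^i_k=(t^i_k+\dots+t^i_{k+K})/(K+1),\qquad C_j=\prod_i[s^i_{j_i},s^i_{j_i+1}),$$

with the last interval in each direction closed. The cells $C_j$ partition the cube. Each lies in the support of $N_j$ and has volume $D_j$. Define step functions by

$$\bar c=c_j,\qquad \bar\rho=D_j^{-1}\int(F-f)wN_j\qquad\text{on }C_j.$$

The cell averages of an increasing function form an increasing array. The optimality conditions for the projection onto $\mathcal R$ therefore show that $(\bar c,\bar\rho)$ is a complementary pair.

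Let $e=\bar c-u$, and let $e_j$ be its average on $C_j$. By Lemma 2, $u$ and $\rho/w_1$ vary by at most $C\Omega$ on the support of any $N_j$. Hence

$$|e-e_j|\le C\Omega\ \text{ on }C_j,\qquad \Big|f-u-\sum_ke_kN_k\Big|\le C\Omega, \tag{B.2}$$

and, on $C_j$,

$$\rho-\bar\rho=D_j^{-1}\int(f-u)wN_j+O(w_1\Omega)=D_j^{-1}\sum_ke_k\int N_jN_kw+O(w_1\Omega). \tag{B.3}$$

*Step 2: Reduction to sign changes.* Draw $(J,J')$ with $P(J=j,J'=k)=\int N_jN_k$. Then draw $X$ and $X'$ independently and uniformly from $C_J$ and $C_{J'}$. This pair is exchangeable, with uniform marginals and independent coordinate pairs. Also, $|X_i-X_i'|\le\delta'$, where $\delta'=2(K+1)h$.

By (S1) and the Cauchy–Schwarz inequality, $\int N_j^2\ge(K+1)^{-d}D_j$. Write $e_\pm$ for the positive and negative parts of $e$. Keeping only the diagonal term among the positive terms in (B.3) gives

$$(\rho-\bar\rho)(x)\ge w_0(K+1)^{-d}e_+(x)-w_1E\{e_-(X')\mid X=x\}-Cw_1\Omega.$$

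Multiply by $e_+^{p-1}$, integrate, and apply (A.2). This yields

$$\|e_+\|_p^p\le CE\{e_+(X)^{p-1}e_-(X')\}+C\Omega\|e\|_p^{p-1}.$$

Reversing signs and using exchangeability gives the same bound for $\|e_-\|_p^p$, with $E\{e_+(X)e_-(X')^{p-1}\}$ on the right. Let $\mu=\min\{e_+(X),e_-(X')\}$. Both products are at most $\mu\max\{|e(X)|,|e(X')|\}^{p-1}$. Hölder's inequality therefore gives

$$\|e\|_p\le C_1\{(E\mu^p)^{1/p}+\Omega\}, \tag{B.4}$$

with $C_1$ independent of $p$.

*Step 3: Large sign changes are rare.* Assume $\delta'\le1/4$, and put $\Omega'=\Omega(2\delta')$. We show that

$$E\mu^p\le C\{p\Omega'(\|e\|_p+\Omega')^{p-1}+h(\|e\|_p+\Omega')^p\}. \tag{B.5}$$

Restrict $e$ to a line parallel to axis $i$. Since $\bar c$ is increasing, Lemma 2 gives $e(t')\ge e(t)-\Omega'$ for $t\le t'\le t+2\delta'$. Set $P=(e+\Omega')_+^p$ and $Q=(e-\Omega')_+^p$, with $Q=0$ on the negative axis. If $X_i\le3/4$, both $e_+(X_i)^p$ and $e_+(X_i')^p$ lie between $Q(X_i-\delta')$ and $P(X_i+\delta')$. For each $b\in[1/2,3/4]$, it follows that

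$$\begin{aligned}
E\big[1_{\{X_i\le1/2\}}|e_+(X_i)^p-e_+(X_i')^p|\big]&\le\int_0^b\{P(t+\delta')-Q(t-\delta')\}\,dt\\
&\le\int_0^1(P-Q)+\int_{b-\delta'}^{b+\delta'}P.
\end{aligned}$$

Averaging over $b$ bounds the left side by

$$2p\Omega'\int_0^1(|e|+\Omega')^{p-1}+8\delta'\int_0^1(|e|+\Omega')^p. \tag{B.6}$$

Applying the argument to $-e(1-t)$ gives the same bound for $e_-$ on $\{X_i>1/2\}$.

For $S\subset\{1,\dots,d\}$, let $X^S$ have coordinates $X_i'$ for $i\in S$ and $X_i$ otherwise. Let $S_0=\{i:X_i\le1/2\}$. If $e(X^{S_0})\le0$, then $\mu^p\le e_+(X)^p-e_+(X^{S_0})^p$. Otherwise, $\mu^p\le e_-(X')^p-e_-(X^{S_0})^p$. Telescoping shows in either case that

$$\begin{aligned}
\mu^p\le\sum_i\sum_{S\not\ni i}\Big[&1_{\{X_i\le1/2\}}\big|e_+(X^S)^p-e_+(X^{S\cup\{i\}})^p\big|\\
&+1_{\{X_i>1/2\}}\big|e_-(X^S)^p-e_-(X^{S\cup\{i\}})^p\big|\Big].
\end{aligned}$$

For fixed $i$ and $S$, the other coordinates of $X^S$ are jointly uniform and independent of $(X_i,X_i')$. Integrating (B.6) over them proves (B.5).

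*Step 4: Conclusion.* Suppose that $\|e\|_p\ge\max\{2C_1\Omega,\Omega'\}$. Since $\Omega'\le C\Omega$, (B.4) and (B.5) give

$$1\le C(4C_1)^p\{p\Omega/\|e\|_p+h\}.$$

For a large constant $A_0$ and $h\le A_0^{-p}$, we have $\delta'\le1/4$, and the term involving $h$ contributes at most $1/2$. Enlarging $A_0$ if necessary, we get $\|e\|_p\le A_0^p\Omega$, whether or not the supposition holds. By (B.2) and Jensen's inequality, $\|f-u\|_p\le\|e\|_p+C\Omega$. This proves the first assertion.

For $q$-regular knots, $D_j\ge[h/\{q(K+1)\}]^d$ and $|e_j|\le D_j^{-1/p}\|e\|_p$. For small $h$, we may take $p=\sqrt{\log(1/h)}$. Then (B.2) gives

$$\max\{\|f-u\|_\infty,\ \|\bar c-u\|_\infty\}\le\exp\{C\sqrt{\log(1/h)}\}\,\Omega(h), \tag{B.7}$$

which includes (6). ∎

### B.3 Proof of Theorem 3

Set $\varepsilon=1/\{20q(4q+K+3)\}$. Choose $a_0,b_0\in(1/4,1/2)$ different from all coordinates of the design points, and let

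$$\pi(x)=\min\{x_1-a_0,\ (x_2-b_0)/\varepsilon\}.$$

Choose $\tau\in(0,1/20)$ so that $|\pi|>4\tau$ at every design point. Both projections are positively homogeneous, so we may rescale the data to have $|y^l|<3\tau$.

The *ridge* is the set where the two expressions defining $\pi$ agree. The *shell* is $\mathcal S=\{|\pi|\le2\tau\}$. A *quadrant* is a set $\{x:x_1\ge a,\ x_2\ge b\}$.

We will choose $\kappa>0$ small, then $\eta>0$ small relative to $\kappa$, and finally $h_0\le\eta$ small. Constants in $O(\cdot)$ may depend on the quantities fixed above, but not on $\kappa$, $\eta$, $h$, or $F$.

*Step 1: The open set.* Let $u_0$ be $\pi$ truncated to $[-3\tau,3\tau]$. For $|t|\le3\tau$, the contour $\{\pi=t\}$ in the $(x_1,x_2)$ plane consists of a horizontal and a vertical arm, meeting at $(a_0+t,b_0+\varepsilon t)$. Let $\ell(x_1,x_2)$ be linear along each arm, equal to $1$ at the corner and $-1$ at the far end. It is Lipschitz on $\{|\pi|\le3\tau\}$.

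Let $\chi\ge0$ be a Lipschitz function equal to one on $[-2\tau,2\tau]$ and zero outside $[-3\tau,3\tau]$. Define

$$\rho_0=\kappa\,\chi(\pi)\Big\{\ell+\sum_{i\ge3}(1-2x_i)\Big\}.$$

The function $\ell$ decreases and has mean zero along each arm. The same is true of $1-2x_i$ along lines parallel to axis $i$. Both $\chi(\pi)$ and $u_0$ are constant on these arms and lines. Chebyshev's integral inequality shows that $(u_0,\rho_0)$ is a complementary pair.

We next match the data. Near a design point $z=x^l$, the function $u_0$ is constant. Choose an index $i$ and a smooth function $\zeta\ge0$ on the cube such that $\zeta$ vanishes on the faces $x_i=0$ and $x_i=1$, and

$$\partial_i\zeta(z)=w(z)\{y^l-u_0(z)\}.$$

If $\pi(z)<0$, the required derivative is positive, which is possible because some $z_i<1$. If $\pi(z)>0$, it is negative, which is possible because $z_1>0$. Take $\zeta$ to be supported in a small neighborhood of $z$ that lies in $\{|\pi|>4\tau\}$ and contains no other design point. Integration by parts shows that $(u_0,\partial_i\zeta)$ is a complementary pair.

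Let $\rho_1$ be the sum of these derivatives over the design points, and put $F_0=u_0+(\rho_0+\rho_1)/w$. Then $F_0$ is a Lipschitz interpolant of the data, and $P_{\mathcal M}F_0=u_0$.

Choose $C_0$, independent of $\kappa$, so that the Euclidean Lipschitz constant of $\rho_0/w$ is less than $C_0\kappa$. Consider the functions $F\in\mathcal I$ that satisfy

$$\begin{gathered}
\|F-F_0\|_\infty<\eta,\qquad |\nabla F|<2/\varepsilon\ \text{ on }\mathcal S,\\
|\nabla F-\nabla\pi|<C_0\kappa\ \text{ at points of }\mathcal S\text{ at distance at least }\kappa\text{ from the ridge}.
\end{gathered} \tag{B.8}$$

They form an open set. To see that it is nonempty for small $\kappa$, extend $u_0$ to $\mathbb R^d$ by its formula, and extend $F_0-u_0$ by composing with the nearest point map onto the cube. Mollify the sum at a small scale, and restore interpolation with small bumps supported away from $\mathcal S$. Let $\mathcal O$ be a nonempty open subset of this set that is bounded in $C^1$.

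For $F\in\mathcal O$, (5) gives $\|u-u_0\|_\infty<\eta$. The bound (B.7) tends to zero uniformly on $\mathcal O$. Thus, for $h\le h_0$,

$$\|\bar c-u_0\|_\infty<2\eta,\qquad \|f-u_0\|_\infty<2\eta.$$

It follows that

$$\rho=\rho_0+O(\eta)\quad\text{and}\quad\bar\rho=\rho_0+O(\eta)\quad\text{on }\mathcal S. \tag{B.9}$$

*Step 2: The level sets of $\bar c$ are quadrants.* Let $|t|\le\tau$, and let $U$ be $\{\bar c>t\}$ or $\{\bar c\ge t\}$. Then

$$\{\pi\ge t+2\eta\}\subset U\subset\{\pi\ge t-2\eta\}. \tag{B.10}$$

By (A.1), $U$ maximizes $\int_U\bar\rho$ over upper sets, and the maximum is zero.

Fix $i\ge3$. A line parallel to axis $i$ meets $U$ in a segment $[s,1]$, where we take $s=1$ if the intersection is empty. If $0<s<1$, the line lies in $\mathcal S$ by (B.10). Along it, (B.9) gives

$$\int_s^1\bar\rho-(1-s)\int_0^1\bar\rho=s\int_s^1\bar\rho-(1-s)\int_0^s\bar\rho=s(1-s)\{-\kappa+O(\eta)\}<0.$$

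Let $U^y$ be the cylinder in direction $i$ over the section of $U$ at $x_i=y$. It is an upper set. Since $U$ is a union of cells, the existence of one line with $0<s<1$ would give

$$\int_U\bar\rho<\int_0^1\Big(\int_{U^y}\bar\rho\Big)dy\le0,$$

a contradiction. Thus, $U$ depends only on $(x_1,x_2)$. After the other variables are integrated out, $\bar\rho$ becomes $\kappa\ell+O(\eta)$ on the shell.

Put $a=a_0+t$ and $b=b_0+\varepsilon t$. By (B.10), the lowest row of cells of $U$ lies within $O(\eta)$ of the horizontal arm. Say that it covers $s\le x_1\le1$. Deleting this row leaves an upper set, so the mean of $\bar\rho$ over the row is nonnegative. That mean is

$$-\kappa(s-a)/(1-a)+O(\eta).$$

Hence $s\le a+O(\eta/\kappa)$. Likewise, the leftmost column of $U$ starts at a height at most $b+O(\eta/\kappa)$.

The smallest quadrant containing $U$ can therefore differ from $U$ only within $O(\eta/\kappa)$ of the corner $(a,b)$. There, $\kappa\ell+O(\eta)>0$. Maximality forces $U$ to equal this quadrant.

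*Step 3: The level sets of $u$.* By Step 2, the functions $\bar c(x)$ and $\min\{\bar c(x_1,1,\dots,1),\bar c(1,x_2,1,\dots,1)\}$ agree after truncation to $[-\tau,\tau]$. Let $h\to0$ along equally spaced knots. By (B.7), the same holds for $u(x)$ and $\min\{\alpha(x_1),\beta(x_2)\}$, where

$$\alpha(x_1)=u(x_1,1,\dots,1),\qquad \beta(x_2)=u(1,x_2,1,\dots,1).$$

For $|t|<\tau$, the set $\{u\ge t\}$ is therefore a quadrant. Its corner $(a(t),b(t))$ satisfies

$$|a(t)-a_0-t|\le\eta,\qquad |b(t)-b_0-\varepsilon t|\le\varepsilon\eta.$$

By continuity, $u=t$ on both of its arms. The integral of $\rho$ over a quadrant is a continuously differentiable function of the corner. By (A.1), it is maximized at $(a(t),b(t))$. Both partial derivatives vanish there, so

$$\int_{x_1=a(t),\,x_2\ge b(t)}(F-t)w=0,\qquad \int_{x_2=b(t),\,x_1\ge a(t)}(F-t)w=0. \tag{B.11}$$

Take two levels $t<t'$ in $(-\tau,\tau)$ with $\Delta t=t'-t\le\eta$. Denote their corners by $(a,b)$ and $(a',b')$, and put $\Delta a=a'-a\ge0$ and $\Delta b=b'-b\ge0$. On the arms at level $t$, (B.9) gives $F-t=O(\kappa)$. Subtract the first equations in (B.11) at the two levels. Since $w$ is Lipschitz,

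$$\int_{x_2\ge b'}\{F(a',\cdot)-F(a,\cdot)-\Delta t\}\,w(a',\cdot)=O(\kappa)(\Delta a+\Delta b).$$

The points with $a\le x_1\le a'$ and $x_2\ge b'$ lie in $\mathcal S$. By (B.8), $\partial_1F=1+O(\kappa)$ at these points, except for a range of $x_2$ of length $O(\kappa)$, where $\partial_1F=O(1)$. This and the analogous calculation for the other arm give

$$\Delta a-\Delta t=O(\kappa)(\Delta a+\Delta b),\qquad \Delta b/\varepsilon-\Delta t=O(\kappa)(\Delta a+\Delta b).$$

For small $\kappa$, we conclude that $\Delta a=\{1+O(\kappa)\}\Delta t$ and $\Delta b=\{\varepsilon+O(\kappa)\}\Delta t$. By addition, these relations hold for any two levels in $(-\tau,\tau)$.

Let $I=[a_0-\tau/2,a_0+\tau/2]$. On $I$, the function $\alpha$ is the inverse of $a(\cdot)$, so its difference quotients are $1+O(\kappa)$. The corner curve $\gamma=b\circ\alpha$ has difference quotients in $[\varepsilon/2,2\varepsilon]$. Define

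$$\Gamma(x_1,y)=\int_{x_2\ge y}\rho(x)\,dx_2\cdots dx_d.$$

By (B.11), $\Gamma(x_1,\gamma(x_1))=0$ for $x_1\in I$. By (B.9),

$$-\partial_y\Gamma(x_1,y)=\kappa+O(\eta)\ge\kappa/2\qquad\text{when }y=\gamma(x_1)+O(\eta). \tag{B.12}$$

*Step 4: Counting columns.* From now on, $j$ and $k$ are scalar indices. Let

$$\alpha_j=c_{(j,n_2,\dots,n_d)},\qquad \beta_k=c_{(n_1,k,n_3,\dots,n_d)},$$

and write $s_k$ for the cell boundaries of the second input. Let $I_j$ be the union of the supports of $N^1_{j-1}$, $N^1_j$, and $N^1_{j+1}$. Call $j$ a *column* if $I_j\subset I$. For small $h$, there are at least $\tau/(2h)$ columns, and each satisfies $|\alpha_j|<\tau$.

A column is *tied* if $\alpha_j=\alpha_{j-1}$ or $\alpha_j=\alpha_{j+1}$. Discard an untied column if either of the following holds for some $k$:

1. $\alpha_j=\beta_k$.
2. $|\gamma(x_1)-s_k|<\varepsilon h$ somewhere on the support of $N^1_j$.

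In either case, $|s_k-b_0|\le2\varepsilon\tau$. The points $s_k$ in this range are at least $h/q$ apart, so at most $5q\varepsilon\tau/h$ values of $k$ are involved.

Each $k$ discards at most one column under the first rule. The set $\{x_1\in I:|\gamma(x_1)-s_k|<\varepsilon h\}$ is an interval of length at most $4h$. Each $k$ thus discards at most $4q+K+2$ columns under the second rule. By the choice of $\varepsilon$, at least $\tau/(4h)$ columns remain.

Almost every $x_1$ belongs to at most $K+3$ of the intervals $I_j$. It therefore suffices to show that every remaining column satisfies

$$\int_{x_1\in I_j}|f-u|\ge c'h^2, \tag{B.13}$$

with $c'>0$ independent of $j$, $F$, and the knots.

*Step 5: Tied columns.* Suppose that $x_1\in I$ and $x_2\ge3/4$. Then $|\alpha(x_1)|<\tau<\beta(x_2)$. Also, $|\alpha_l|<\tau<\beta_k$ whenever $N^1_l(x_1)N^2_k(x_2)\ne0$. Steps 2 and 3 give

$$u(x)=\alpha(x_1),\qquad f(x)=\sum_l\alpha_lN^1_l(x_1).$$

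On $I_j$, we have $\alpha(x_1)=x_1+v+O(\kappa h)$ for some constant $v$. By (S2), the spline $\sum_l\alpha_lN^1_l(x_1)-x_1-v$ has coefficients $\alpha_l-t_l^*-v$.

Consecutive points $t_l^*$ in $I$ are at least $h/q$ apart. If $j$ is tied, one of the coefficients with $|l-j|\le1$ thus has absolute value at least $h/(2q)$. By (S3),

$$\int_{I_j}\Big|\sum_l\alpha_lN^1_l-\alpha\Big|\ge\frac{h^2}{2q^2C_K}-O(\kappa h^2).$$

For small $\kappa$, integration over $x_2\ge3/4$ and the remaining variables proves (B.13).

*Step 6: Untied columns.* Let $j$ be untied and not discarded. By Step 2 and the first rule, the quadrants $\{\bar c\ge\alpha_j\}$ and $\{\bar c>\alpha_j\}$ start in the same row $k$. They start in columns $j$ and $j+1$, respectively. Put $H_k=\sum_{l\ge k}N^2_l$. Subtracting the two equalities in (A.1) gives $\int(F-f)wN^1_j(x_1)H_k(x_2)\,dx=0$.

The function $H_k$ is the distribution function of a probability measure on an interval of length at most $Kh$. By (S1), its mean is $1-\int H_k=s_k$. Consequently,

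$$\begin{aligned}
\int(f-u)wN^1_jH_k&=\int N^1_j(x_1)\int\Gamma(x_1,y)\,dH_k(y)\,dx_1\\
&=\int N^1_j(x_1)\{\Gamma(x_1,s_k)+r(x_1)\}\,dx_1,
\end{aligned}$$

where $|r|\le Lh^2$. Here we used Taylor's formula and the Lipschitz continuity of $\rho$, which follows from Lemma 2. The constant $L$ may depend on $\mathcal O$, but not on $F\in\mathcal O$ or $h$.

On the support of $N^1_j$, both $s_k$ and $\gamma(x_1)$ equal $b_0+\varepsilon\alpha_j+O(\eta)$. By the second rule, their difference has constant sign and absolute value at least $\varepsilon h$. Hence (B.12) shows that $\Gamma(x_1,s_k)$ has constant sign there, with $|\Gamma(x_1,s_k)|\ge\kappa\varepsilon h/2$. Since $\int N^1_j\ge h/q$,

$$w_1\int_{x_1\in I_j}|f-u|\ge\frac hq\Big(\frac{\kappa\varepsilon h}2-Lh^2\Big).$$

This proves (B.13) for small $h_0$. ∎

### B.4 Proof of Theorem 4

*Part (a).* Apply Theorem 1 to each path. The quantity $V\Omega((K+1)h)$ tends to zero and is bounded by $C\|Y\|_\infty^2$, which is integrable by Fernique's theorem. Dominated convergence gives $\mathcal E=o(h)$. In the Hölder case, $V\Omega((K+1)h)\le Ch^\alpha\|Y\|_{C^{0,\alpha}}^2$. Fernique's theorem also applies to this almost surely finite measurable norm.

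*Part (b).* By Lemma 1, $\Omega(h)\le Ch\|Y\|_{C^1}$, and this norm has all moments. Theorems 1 and 2 give the upper bounds. The set $\mathcal O$ of Theorem 3 has positive probability by Lemma 1, and it does not depend on the knots. This gives all the lower bounds.

*Part (c), upper bound.* First let $F\in C^1[0,1]$. If $u$ is constant, then $f=u$, so assume that it is not. Let $\mathcal Z$ be the support of the Stieltjes measure $du$, and put $\Lambda(x)=\int_0^x\rho$. By complementarity,

$$\Lambda\ge0,\qquad \Lambda(0)=\Lambda(1)=0,\qquad \int\Lambda\,du=0.$$

Thus, $\Lambda=0$ on $\mathcal Z$, and $\rho=\Lambda'=0$ on $\mathcal Z\cap(0,1)$. Since $u$ is continuous, $\mathcal Z$ has no isolated points. Hence $u=F$ on all of $\mathcal Z$.

Call the components of $[0,1]\setminus\mathcal Z$ *flats*. On a flat, $u$ is constant, $F-u$ vanishes at an endpoint, and $\int(F-u)w=0$. By Rolle's theorem, every flat contains a zero of $F'$.

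Take Schoenberg's approximation $g=\sum_ju(t_j^*)N_j\in\mathcal R$ in (B.1). Integration by parts gives

$$\|f-u\|_w^2\le\int(u-g)^2w+2\int\Lambda\,dg. \tag{B.14}$$

Partition $[0,1]$ into $\lceil1/h\rceil$ equal intervals $J$. Let $J^*$ be the closed $(K+1)h$-neighborhood of $J$ in $[0,1]$, and let $\nu_J$ be the oscillation of $F'$ on $J^*$. On $J$, the spline $g$ depends only on values of $u$ in $J^*$. There are three cases.

* If $J^*$ misses $\mathcal Z$, then $J$ contributes nothing to (B.14).
* If $J^*\subset\mathcal Z$, then $\Lambda=0$ and $u=F$ there. By (S2), $|u-g|\le Ch\nu_J$ on $J$. The contribution is at most $Ch^3\nu_J^2$.
* Otherwise, $J^*$ meets $\mathcal Z$ and contains an endpoint of a flat $L$. Hence $M=\max_{J^*}|F'|\le\nu_J+\sup_L|F'|$. Since $u=F$ on $\mathcal Z$ and $u$ is constant on flats, $u$ is $M$-Lipschitz on $J^*$. Both $\rho$ and $\Lambda$ vanish at a point of $J^*$, so $\Lambda\le Ch^2M$ there. On $J$, both $|u-g|$ and the variation of $g$ are at most $ChM$. The contribution is at most $Ch^3M^2$.

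Each flat is used by a bounded number of intervals $J$. Therefore,

$$\|f-u\|_w^2\le Ch^3\Big\{\sum_J\nu_J^2+\sum_{\text{flats }L}\sup_L|F'|^2\Big\}. \tag{B.15}$$

Now take $F=Y$. Under (4), $G'$ has a Lipschitz covariance and $\mathbf r$ is twice continuously differentiable. Let $\nu(I)$ be the oscillation of $Y'$ on an interval $I$. Representation (2), Dudley's entropy bound, and Gaussian concentration (Adler and Taylor 2007, chaps. 1–2) give $E\nu(I)^4\le C|I|^2$. In particular, the first sum in (B.15) has bounded expectation.

Let $A_I$ be the event that $Y'$ vanishes somewhere in $I$, and fix $x\in I$. Since $\operatorname{var}Y'$ is bounded away from zero,

$$P(A_I)\le P\{|Y'(x)|\le|I|^{1/4}\}+P\{\nu(I)>|I|^{1/4}\}\le C|I|^{1/4}.$$

The Cauchy–Schwarz inequality gives $E\{\nu(I)^21_{A_I}\}\le C|I|^{9/8}$.

A flat with length in $(2^{-k-1},2^{-k}]$ lies in one of the $2^k$ intervals $I=[l2^{-k},(l+2)2^{-k}]\cap[0,1]$, $0\le l<2^k$. Each such interval contains at most four of these flats, and each flat contributes at most $\nu(I)^21_{A_I}$. The expectation of the second sum in (B.15), on the event that $u$ is not constant, is therefore at most $C\sum_{k\ge0}2^{-k/8}<\infty$. This proves $\mathcal E=O(h^3)$.

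*Part (c), lower bound.* Use the construction of $F_0$ in Step 1 of Section B.3, including the rescaling, with $\pi(x)=x-a_0$ and $\rho_0=0$. Let $A$ be the event that $\|Y-F_0\|_\infty<\tau/2$ and $Y'>0$ on $[a_0-2\tau,a_0+2\tau]$. These conditions define an open subset of $\mathcal I$, which is nonempty by the same mollification argument. By Lemma 1, $p_0=P(A)>0$.

On $A$, we have $\|u-u_0\|_\infty<\tau/2$. A flat meeting $I_0=[a_0-\tau,a_0+\tau]$ would then lie in $[a_0-2\tau,a_0+2\tau]$, where $Y'$ has no zero. Thus, $u=Y$ on $I_0$.

For each knot interval $J\subset I_0$, let $\psi_J$ be the Legendre polynomial of degree $K+1$ on $J$, normalized in $L_2(J)$. Put $W_J=\int_JY\psi_J$. Since $\psi_J$ is orthogonal to $f$ on $J$,

$$\|u-f\|_w^2\ge w_0\sum_JW_J^2\qquad\text{on }A.$$

The spectral density $s(\xi)$ is proportional to $(6/\theta_1^2+\xi^2)^{-2}$. Let $\psi$ be the normalized polynomial for $[0,1]$, extended by zero. The prior variance of $W_J$ is

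$$\int|\hat\psi(\xi)|^2s(\xi/|J|)\,d\xi\ge c|J|^4.$$

Because $\mathbf r\in C^2$ and $\psi_J$ is orthogonal to affine functions, $\int_J\mathbf r\psi_J=O(|J|^{5/2})$. Conditioning on the data therefore reduces the variance by only $O(|J|^5)$. For $q$-regular knots and small $h$, the posterior variance satisfies $\sigma_J^2\ge c'h^4$.

The Gaussian density bound gives $P(|W_J|\le p_0\sigma_J/2)\le p_0/2$, whatever the mean of $W_J$. Hence $E(1_AW_J^2)\ge p_0^3\sigma_J^2/8$. For small $h$, at least $\tau/h$ knot intervals lie in $I_0$. Summing over them gives $\mathcal E\ge c''h^3$. ∎
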